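# The Minimax Exponent of Off-Policy Gradient Estimation in Smooth Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradients are often computed for deterministic control systems. When such a system is unstable, density ratios need not exist and the value function need not be Lipschitz, so the usual error bounds do not apply. We determine how accurately the gradient can be learned for $C^k$ dynamics, rewards and deterministic policies ($k\ge2$), given a compact trapping region and independent transitions from an unknown density with full coverage. At a randomly drawn policy, estimation is possible if $\log(1/\gamma)>\max\{\lambda/k,\min(H,\lambda)\}$, where $H$ is the topological entropy of the closed loop and $\lambda$ is its expansion rate. Under the reverse strict inequality it is impossible in the worst case. We find the worst-case minimax exponent for this loss and for every $L^p$ loss over the policy parameters, with lower bounds in state dimension at least two. We also prove that the nonparametric off-policy policy gradient (NOPG) converges polynomially throughout the learnable range, given exact observations, a log-Lipschitz sampling density and a compactly supported next-state kernel. The main tool is a sharpening of Yomdin's inequality for curves, valid in every dimension and uniformly under model error.

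## 1 Introduction

Tosatto et al. (2020) estimate the policy gradient from a fixed set of transitions by differentiating the solution of a kernel Bellman equation. Their method, NOPG, needs neither trajectories nor the behavioral policy, and it works well on deterministic tasks such as the pendulum and the cart-pole. Their analysis bounds the bias of the *value*, for infinite data, through a Lipschitz constant of the estimated value function. It does not say whether the *gradient* is accurate, or how much data an accurate gradient requires.

The obstacle is instability. If nearby trajectories separate like $e^{\lambda t}$, Lipschitz arguments need $\gamma e^\lambda<1$. An inverted pendulum with a long planning horizon violates this condition.

We show that the condition is needed only if the gradient must be accurate at every policy. Let $\delta=\log(1/\gamma)$, let $H$ be the topological entropy of the closed loop, and let $\varepsilon_n$ be the rate at which a $C^k$ model can be learned from $n$ transitions. For smooth deterministic systems with a trapping region and covering data, the worst-case minimax error of the gradient, in $L^p$ over the policy parameters, has exponent

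$$
\kappa_p=\min\Big\{1-\frac1k,\ \ \frac\delta\lambda-\frac1k,\ \ \frac\delta\lambda-1+\frac{(1-H/\lambda)_+}{p}\Big\}.\tag{1}
$$

That is, the error $\varepsilon_n^{\kappa}$ is attainable for every $0<\kappa<\kappa_p$. In state dimension at least two, it is unattainable for every $\kappa>\kappa_p$. At a randomly drawn policy the exponent is $\kappa_1$.

The three terms in (1) come from differentiating a regression estimate, from the magnification of model errors, and from chaos. In particular, for a $C^\infty$ system of zero entropy, the gradient at a random policy can be learned for every $\gamma<1$, however unstable the system is.

The exponent is attained by the full gradient of a smooth nonparametric model, without knowledge of $H$ or $\lambda$. Under the conditions of Theorem 5, NOPG itself converges whenever $\kappa_p>0$, although the rate we prove for it is slower.

## 2 Notation and Background

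States lie in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$. We write $x=(s,a)$ and $d=d_s+d_a$. A *system* $M=(f,r)$ consists of dynamics $s'=f(x)$ and a reward $r(x)$, both of class $C^k$ for an integer $k\ge2$. The norm $\|M\|_k$ is the largest supremum norm of $f$, $r$ and their partial derivatives up to order $k$.

The policy $\pi_\theta(s)$ is known and deterministic, with $\theta\in\Theta=[0,1]^{d_\theta}$. It is bounded and $C^k$ in $(s,\theta)$, with bounded derivatives. The initial distribution $\mu_0$ is known and may be a point mass. For $\gamma=e^{-\delta}\in(0,1)$ the return is

$$
J_M(\theta)=\sum_{t\ge0}\gamma^t\int r(s_t,\pi_\theta(s_t))\,\mu_0(\mathrm ds_0),\qquad s_{t+1}=f(s_t,\pi_\theta(s_t)).\tag{2}
$$

The *closed loop* is $G_f(s,\theta)=(f(s,\pi_\theta(s)),\theta)$. Our upper bounds are uniform near a reference system $M_*=(f_*,r_*)$, which the estimators do not know.

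**Assumption 1.** We have $\|M_*\|_k<\infty$. There is a compact set $K$ supporting $\mu_0$ such that $f_*(s,\pi_\theta(s))\in\operatorname{int}K$ for all $(s,\theta)\in Z:=K\times\Theta$.

Fix a cube $X\subset\mathbb R^d$ containing all $(s,\pi_\theta(s))$ with $(s,\theta)\in Z$. For $B\ge\|M_*\|_k$, set

$$
\operatorname{dist}(M,M')=\sup_X\big(|f-f'|+|r-r'|\big),\qquad 
\mathcal U(\varepsilon,B)=\{M:\|M\|_k\le B,\ \operatorname{dist}(M,M_*)\le\varepsilon\}.
$$

**Assumption 2.** The points $x_1,\dots,x_n$ are i.i.d. from an unknown density $\beta$, bounded above and away from zero on each compact set. We observe $(s_i',r_i)=(f(x_i),r(x_i))$, either exactly or with independent Gaussian measurement noise of fixed variance.

We put $\varepsilon_n=n^{-k/d}$ for exact data and $\varepsilon_n=n^{-k/(2k+d)}$ for noisy data.

**Instability and Entropy.** Write $G_*=G_{f_*}$. Its expansion rate is

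$$\lambda=\lim_{t\to\infty}\tfrac1t\log\max_Z\|DG_*^t\|\ge0 .$$

Let $N(t,\eta)$ be the least number of orbits in $Z$ such that every orbit in $Z$ stays within $\eta$ of one of them for $t$ steps. The topological entropy is

$$H=\lim_{\eta\to0}\limsup_{t\to\infty}\tfrac1t\log N(t,\eta).$$

It equals the supremum over $\theta$ of the entropy of $s\mapsto f_*(s,\pi_\theta(s))$ on $K$ (Bowen, 1971). One unstable equilibrium makes $\lambda$ positive. Positive $H$ requires exponentially many distinguishable trajectories.

**Gradient Estimation.** Kernel Bellman equations go back to Ormoneit and Sen (2002) and Kroemer and Peters (2011). The deterministic policy gradient theorem (Silver et al., 2014) and the off-policy estimators of Kallus and Uehara (2020) work with transition densities. Analyses that allow deterministic dynamics use a condition such as $\gamma e^\lambda<1$ (Pirotta et al., 2015), or constants that can grow exponentially with the rollout length (Bastani, 2020; Zhang et al., 2023). For $\delta<\lambda$, Wang et al. (2023) and Harder and Peitz (2024) establish Hölder continuity of order $\delta/\lambda$ and give nondifferentiable examples.

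**Growth of Curves.** Yomdin (1987) proved that iterating a $C^k$ map increases the length of a curve at exponential rate at most $H+\lambda/k$. This already gives almost everywhere partial derivatives of (2) when $\delta>H+\lambda/k$, but it is too weak to give (1). Zang (2026) replaced the sum by a maximum for diffeomorphisms of surfaces. That proof separates two kinds of times along an orbit, an idea of Buzzi et al. (2022) and Burguet (2024). We use such a separation too, together with Yomdin's polynomial approximation. A different counting argument lets us treat every dimension, noninvertible maps, higher moments and time-varying perturbations.

## 3 Nonparametric Full Gradients

**Definition 1.** For $p\in[1,\infty]$, let

$$
v_p=\max\Big\{\frac\lambda k,\ \lambda-\frac{(\lambda-H)_+}{p}\Big\},\qquad \kappa_p=\min\Big\{1-\frac1k,\ \frac{\delta-v_p}{\lambda}\Big\},
$$

with $\kappa_p=1-1/k$ if $\lambda=0$. This agrees with (1), and $\kappa_p>0$ exactly when $\delta>v_p$.

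**Nonparametric Models.** We study two estimators. Each differentiates the infinite-horizon return of a fitted model.

**Definition 2 (NOPG; Tosatto et al., 2020).** Let $\mathcal N$ be the standard Gaussian density on $\mathbb R^d$, let $\phi$ be a density on $\mathbb R^{d_s}$, and let $h>0$. Put

$$
W_i(x)=\frac{\mathcal N((x_i-x)/h)}{\sum_j\mathcal N((x_j-x)/h)},\qquad \hat r(x)=\sum_iW_i(x)r_i,\qquad \hat p(s'|x)=\sum_i\frac{W_i(x)}{h^{d_s}}\,\phi\Big(\frac{s'-s_i'}h\Big).
$$

Let $\hat V$ be the bounded solution of the Bellman equation for $(\hat r,\hat p,\pi_\theta)$. The estimate is $\nabla\hat J_{\rm NOPG}=\nabla_\theta\int\hat V\,\mathrm d\mu_0$.

**Definition 3 (Smooth model).** Choose, measurably, a system $\hat M$ with $\|\hat M\|_k\le B$ as follows.

- For exact data, $\hat M$ interpolates the observations.
- For noisy data, $\hat M$ minimizes, to within $\varepsilon_n$, the distance to the regression estimate of Stone (1982).

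The estimate $\nabla J_{\hat M}$ is the termwise derivative of (2) for $\hat M$, set to zero where that series diverges.

**Sensitivity to Model Error.** As one policy parameter varies, the state at time $t$ traces a curve. We ask how finely its parameter interval must be divided for the curve to look smooth on each piece.

An *$\varepsilon$-sequence* is a sequence of systems $M_t=(f_t,r_t)\in\mathcal U(\varepsilon,B)$. We write $G^{(t)}=G_{f_{t-1}}\circ\dots\circ G_{f_0}$. The *size* of a $C^k$ curve $\sigma$ on an interval $I$ is

$$[\sigma]_I=\max_{1\le i\le k}|I|^i\sup_I|\sigma^{(i)}|.$$

A *unit curve* is a $C^k$ map $\sigma:[0,1]\to Z$ with $[\sigma]_{[0,1]}\le1$. Put $\sigma_t=G^{(t)}\circ\sigma$. A dyadic interval $I\subset[0,1]$ is *$t$-good* if $[\sigma_j]_I\le1$ for all $j\le t$. Let $\mathcal P_t$ be the partition into maximal $t$-good intervals, and let $\rho_t=1/|I|$ on each $I\in\mathcal P_t$.

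**Theorem 1.** *Under Assumption 1, for every $B$, $p\in[1,\infty]$ and $\zeta>0$ there are $\varepsilon_0,C>0$ such that*

$$\|\rho_t\|_{L^p[0,1]}\le Ce^{(v_p+\zeta)t}$$

*for all $t$, all unit curves and all $\varepsilon_0$-sequences.*

The length of $\sigma_t$ is at most $\#\mathcal P_t=\|\rho_t\|_1$. Hence, for any $C^k$ self-map of a closed smooth manifold, with integer $k\ge2$, lengths of $C^k$ curves grow at rate at most $\max\{H,\lambda/k\}$. To deduce this, embed the manifold in Euclidean space and precompose the map with the projection of a tubular neighborhood.

From here on, $\|\cdot\|_p$ denotes the norm of $L^p(\Theta)$.

**Theorem 2.** *Under Assumption 1, fix $B$, $p\in[1,\infty]$ and $0<\kappa<\kappa_p$. There are $\varepsilon_0,C>0$ with the following property. For $M,M'\in\mathcal U(\varepsilon_0,B)$, the termwise derivative of (2) converges absolutely in $L^p(\Theta)$ to the weak gradient, and*

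$$\|\nabla J_M-\nabla J_{M'}\|_p\le C\operatorname{dist}(M,M')^\kappa .$$

*The same holds for the returns of two $\varepsilon_0$-sequences, with distance $\sup_t\operatorname{dist}(M_t,M_t')$.*

Nothing is assumed about the entropy or the value function of the perturbed systems. All proofs are in the supplementary material.

## 4 Error Analysis of the Gradient Estimates

Let $\vartheta$ be uniform on $\Theta$ and independent of the data.

**Theorem 3 (Upper bound).** *Under Assumptions 1 and 2, fix $B$, $p\in[1,\infty]$ and $0<\kappa<\kappa_p$. For some $\varepsilon_0>0$,*

$$\sup_{M\in\mathcal U(\varepsilon_0,B)}\mathbb P_M\big(\|\nabla J_{\hat M}-\nabla J_M\|_p>\varepsilon_n^\kappa\big)\to0 .$$

*For $p=1$, the same holds for the error $|\nabla J_{\hat M}(\vartheta)-\nabla J_M(\vartheta)|$.*

The next theorem shows that the exponent cannot be improved. Every hard instance has an infinitely differentiable return, so the obstruction is statistical.

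**Theorem 4 (Lower bound).** *Fix $d_s\ge2$, $d_a,d_\theta\ge1$, $k\ge2$, $\delta,\lambda>0$, $H\ge0$, $p\in[1,\infty]$ and a real $\kappa>\kappa_p$. Let the data follow Assumption 2. There exist a policy, an initial state, a system $M_*$ satisfying Assumption 1, constants $B,c>0$, and finite sets $\mathcal M_n\subset\mathcal U(O(\varepsilon_n),B)$ such that:*

1. *$M_*$ and all members of $\mathcal M_n$ have expansion rate $\lambda$, entropy at most $H$, and a $C^\infty$ return.*
2. *For large $n$, every estimator $\hat g$ satisfies*
$$\max_{M\in\mathcal M_n}\mathbb P_M\big(\|\hat g-\nabla J_M\|_p\ge\varepsilon_n^\kappa\big)\ge c .$$

*For $p=1$, the same holds for the error $|\hat g(\vartheta)-\nabla J_M(\vartheta)|$.*

If $\delta<v_p$, we may take $\kappa<0$, and the worst-case error of every estimator diverges. Whenever $\delta>v_p$, NOPG converges.

**Theorem 5 (NOPG).** *Under Assumptions 1 and 2, suppose that the data are exact and $\log\beta$ is Lipschitz. Let $\phi$ be Lipschitz and supported in the unit ball, and take $h=n^{-1/(d+2)}$. Fix $B$, $p\in[1,\infty]$ and $0<\kappa<\kappa_p$. For some $\varepsilon_0>0$,*

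$$\sup_{M\in\mathcal U(\varepsilon_0,B)}\mathbb P_M\big(\|\nabla\hat J_{\rm NOPG}-\nabla J_M\|_p>n^{-\kappa/(d+2)}\big)\to0 .$$

The bandwidth does not depend on $k$, $\gamma$, $H$ or $\lambda$.

## 5 Examples

Table 1 gives the thresholds for $H\le\lambda$.

| Loss | Learnable when $\log(1/\gamma)$ exceeds |
|---|---|
| Error at a random policy, or mean absolute error | $\max\{H,\ \lambda/k\}$ |
| Root mean square error over policies | $(H+\lambda)/2$ |
| Error at the worst policy | $\lambda$ |

*Table 1: Strictly below each threshold, no estimator is consistent in the worst case ($d_s\ge2$).*

**A Saturated Unstable System.** Take $f(s,a)=\tanh(Ls+a)$ with $L>1$, $r=\tanh s$, $\pi_\theta=\theta-\frac12$ and $K=[-2,2]$. Every closed loop is increasing, so $H=0$, while $\lambda=\log L$. At $\theta=\frac12$, the slope of the value function at $s=0$ is $\sum_t(\gamma L)^t$, which is infinite when $\gamma L\ge1$. Nevertheless, taking $k$ large in Theorem 5 gives NOPG the $L^1$ rate $n^{-\kappa/4}$ for every $\gamma<1$ and every $\kappa<\min\{1,\delta/\lambda\}$.

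**Planar Feedback Systems.** Let the action $\pi_\theta(s)=\theta$ set the gains of a smooth controller that runs in continuous time on a planar system. The closed loop is then a time step of a planar flow, and has zero entropy (Young, 1977). If Assumption 1 holds for some $k>\lambda/\delta$, the gradient at a random policy is learnable at a polynomial rate.

## 6 Conclusion and Future Work

For smooth deterministic systems with covering data, we determined the worst-case exponent of off-policy gradient estimation. Instability slows learning. For very smooth systems and a typical policy, it is the entropy that limits the usable horizon. NOPG reaches this limit under the conditions of Theorem 5.

Several questions remain. We do not treat the boundary $\delta=v_p$ or subpolynomial factors, and our constants are not explicit. The exponent proved for NOPG is below the minimax exponent, and that analysis uses exact integrals without sparsification. Nonsmooth policies, contacts and data with partial coverage are outside our assumptions.

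# Supplementary Material

We use the Landau–Kolmogorov inequality on $[0,1]$:

$$\|g'\|_\infty\le C_k\big(\|g\|_\infty+\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}\big).\tag{3}$$

By Assumption 1 there is a margin $\Delta>0$ such that, for small $\varepsilon$, every system in $\mathcal U(\varepsilon,B)$ sends each $(s,\theta)\in Z$ to a state whose closed $\Delta$-ball lies in $K$. We always take $\varepsilon$ this small. A time shift of an $\varepsilon$-sequence is again an $\varepsilon$-sequence.

## A The Growth of Curves

**Proposition 1.** *For $\lambda'>\lambda$ there are $\varepsilon_1>0$ and $A\ge1$ such that, for all $\varepsilon_1$-sequences and all $t$:*

*(a) $\|DG^{(t)}\|\le Ae^{\lambda't}$ on $Z$.*

*(b) If two sequences are within distance $\varepsilon$, their orbits from the same point of $Z$ are within $A\varepsilon e^{\lambda't}$ at time $t$.*

*(c) If $\sigma:I\to Z$ has $[\sigma]_I\le A^{-1}e^{-\lambda't}$, then $[G^{(j)}\circ\sigma]_I\le1$ for all $j\le t$.*

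*Proof.* Choose $\ell$ with $\|DG_*^\ell\|\le e^{\lambda'\ell}/4$ on $Z$. By (3), the first derivatives of $f$ and $f_*$ differ by $O(\sqrt{\varepsilon_1})$ on $X$. Hence $\|DG^{(\ell)}\|\le e^{\lambda'\ell}/2$ on $Z$ when $\varepsilon_1$ is small. Splitting time into blocks of length $\ell$ gives (a).

For (b), let $D_i$ be the distance after $i$ blocks. If $D_i\le\Delta$, the segment between the two points lies in $Z$, so

$$D_{i+1}\le\tfrac12e^{\lambda'\ell}D_i+C\varepsilon .$$

Thus $D_i\le2C\varepsilon e^{\lambda'i\ell}$ as long as this bound is at most $\Delta$. Afterwards (b) follows from the boundedness of $Z$. An incomplete block costs a constant factor.

For (c), the chain rule gives, whenever $[\sigma]_I\le1$,

$$[G^{(\ell)}\circ\sigma]_I\le\tfrac12e^{\lambda'\ell}[\sigma]_I+C[\sigma]_I^2,\qquad [G^{(j)}\circ\sigma]_I\le C[\sigma]_I\quad(j\le\ell),$$

with $C\ge1$. While the size is at most $1/(2C)$, a block multiplies it by at most $e^{\lambda'\ell}$. It suffices to take $A\ge2C$. ∎

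We record two properties of the partitions. First, $[\sigma]_{I'}\le(|I'|/|I|)[\sigma]_I$ for $I'\subset I$. Subintervals of good intervals are therefore good, and by (c), $\mathcal P_t$ is a finite partition with

$$|I|\ge(2A)^{-1}e^{-\lambda't}\qquad(I\in\mathcal P_t).\tag{4}$$

Second, the partitions are nested and can be *restarted*. For $I\in\mathcal P_j$, the curve $\sigma_j|_I$, rescaled to $[0,1]$, is a unit curve. Its $t$-th partition under the shifted sequence is the rescaled restriction of $\mathcal P_{j+t}$ to $I$.

**Proposition 2.** *For $\eta,\zeta>0$ there are $\varepsilon,C>0$ such that, for each $t$, there is a list of at most $Ce^{(H+\zeta)t}$ itineraries $(z_0,\dots,z_{t-1})$ with the following property. Every orbit in $Z$ of every $\varepsilon$-sequence stays within $\eta$ of some listed itinerary.*

*Proof.* Choose $\ell$ with $N(\ell,\eta/2)\le e^{(H+\zeta)\ell}$. For small $\varepsilon$, a perturbed orbit stays for $\ell$ steps within $\eta/2$ of the $G_*$-orbit with the same starting point. List all concatenations of the $N(\ell,\eta/2)$ spanning orbit segments. ∎

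The next proposition says that once the partition has refined quickly, an itinerary almost determines its next refinement.

**Proposition 3.** *Let $\lambda',A,\varepsilon_1$ be as in Proposition 1, and fix an $\varepsilon_1$-sequence and a unit curve. Let $\alpha>0$ and the positive integers $q,m$ satisfy*

$$e^{-k\alpha qm}\le\eta/2,\qquad\text{where }\ \eta:=A^{-1}e^{-\lambda'(q+1)m}.\tag{5}$$

*Suppose $I\in\mathcal P_{t+qm}$ lies in $I_0\in\mathcal P_t$ and $|I|\le e^{-\alpha qm}|I_0|$. Then, for any point $z$, at most $C_0m$ intervals $I'\in\mathcal P_{t+(q+1)m}$ inside $I$ have $\sigma_t(I')$ meeting the closed $\eta$-ball around $z$. The constant $C_0\ge1$ depends only on $k$, $A$, $\lambda'$ and the dimensions.*

*Proof.* Let $P$ be the Taylor polynomial of $\sigma_t$ of degree $k-1$ at an endpoint of $I$. Since $[\sigma_t]_{I_0}\le1$,

$$|I|^i\sup_I|(\sigma_t-P)^{(i)}|\le|I|^k\sup_I|\sigma_t^{(k)}|\le e^{-k\alpha qm}\le\eta/2\qquad(0\le i\le k).$$

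If $I$ is not subdivided, there is nothing to prove. Otherwise let $I'$ be one of the intervals to be counted, and let $I^+\subset I$ be its dyadic parent. By maximality, $I^+$ is not $(t+(q+1)m)$-good. Proposition 1(c), applied from time $t$, gives $[\sigma_t]_{I^+}>\eta$. Hence $[P]_{I^+}\ge\eta/2$.

Norms on polynomials of degree less than $k$, modulo constants, are equivalent. Therefore $\operatorname{diam}P(I^+)\ge2c\eta$ for a constant $c\in(0,1]$. The arc $P(I^+)$ also contains a point within $2\eta$ of $z$. So $P|_{I^+}$ has length at least $c\eta$ inside the $3\eta$-ball around $z$.

Each coordinate of $P$ has at most $k-1$ monotone pieces. The total length of $P$ inside that ball is thus at most $6\eta(k-1)(d_s+d_\theta)$. Distinct parents of equal length have disjoint interiors, so only a bounded number of each length can occur. Each parent has two children. By (4) and restarting, only $O(m)$ lengths are possible. ∎

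**Proof of Theorem 1.** For $p=\infty$ the claim is (4). For $p<\infty$ define

$$S_\varepsilon(t)=\sup\sum_{I\in\mathcal P_t}|I|^{1-p}=\sup\|\rho_t\|_{L^p}^p,$$

with the supremum over unit curves and $\varepsilon$-sequences. Restarting gives $S_\varepsilon(j+t)\le S_\varepsilon(j)S_\varepsilon(t)$. Hence $w_\varepsilon=\lim_t t^{-1}\log S_\varepsilon(t)$ exists, and it decreases to a limit $w$ as $\varepsilon\downarrow0$.

We must show $w\le pv_p$. Since (4) gives $w\le p\lambda$, it suffices to prove

$$w\le\max\{p\lambda/k,\ H+(p-1)\lambda\}.$$

Suppose this fails. Make the following choices in order.

1. Choose $\lambda'>\lambda$, $\alpha>\lambda'/k$ and $\nu\in(0,1)$ with $p\alpha<w$ and $H+(p-1+\nu)\lambda'<w$.
2. Choose an integer $q$ with $k\alpha q>\lambda'(q+1)$.
3. Choose $\zeta>0$ so small that
$$w':=\max\{H+(p-1+\nu)\lambda',\ w-\nu(w-p\alpha)\}+2\zeta<w.$$
4. Choose $\varepsilon_2\le\varepsilon_1$ with $w_{\varepsilon_2}<w+\zeta$.
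5. Choose $m$ so large that (5) holds, $S_{\varepsilon_2}(m)\le e^{(w+\zeta)m}$, and $4AC_0m\le e^{\zeta m}$. This fixes $\eta$.
6. Choose $\varepsilon\le\varepsilon_2$ as in Proposition 2 for $\eta$ and $\zeta$.

Fix a unit curve and an $\varepsilon$-sequence. Each $I_T\in\mathcal P_{Tm}$ determines a chain $I_0\supset\dots\supset I_T$ with $I_j\in\mathcal P_{jm}$. Give the chain the weight $|I_T|^{1-p}$. Call an index $j\in\{q,\dots,T-1\}$ *slow* if $|I_j|>e^{-\alpha qm}|I_{j-q}|$, and *fast* otherwise. We bound the total weight of the chains with a given set $E$ of slow indices.

*Case $|E|\le\nu T$.* Assign to each chain a listed itinerary that follows the orbit of $\sigma(u)$, where $u$ is the midpoint of $I_T$. Fix this itinerary and count chains from the top.

At a fast index $j$, Proposition 3 with $t=(j-q)m$ leaves at most $C_0m$ choices for $I_{j+1}$. At each of the at most $\nu T+q$ other indices, (4) leaves at most $2Ae^{\lambda'm}$ choices. Inequality (4) also bounds the weight of each chain. The total weight is at most

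$$C\,e^{(H+\zeta)Tm}\,(C_0m)^T\,(2Ae^{\lambda'm})^{\nu T+q}\,e^{(p-1)\lambda'Tm}.$$

*Case $|E|>\nu T$.* Some residue class modulo $q$ contains more than $\nu T/q$ slow indices $j$. Their windows $[j-q,j]$ have disjoint interiors and cover more than $\nu T$ steps.

Write the weight as the product of the factors $(|I_{j+1}|/|I_j|)^{1-p}$. Across one selected window, with $I_{j-q}$ fixed, disjointness of the possible intervals $I_j$ gives

$$\sum_{I_j\text{ slow}}\Big(\frac{|I_j|}{|I_{j-q}|}\Big)^{1-p}\le e^{p\alpha qm}\sum_{I_j}\frac{|I_j|}{|I_{j-q}|}\le e^{p\alpha qm}.$$

Across any other step, the corresponding sum is at most $S_\varepsilon(m)\le e^{(w+\zeta)m}$. Summing from the last step backwards, the total weight is at most

$$\exp\big(Tm\,[w+\zeta-\nu(w-p\alpha)]\big).$$

There are at most $2^T$ sets $E$. By the choice of $m$, the two cases give $S_\varepsilon(Tm)\le Ce^{w'Tm}$ with $C$ independent of $T$. Thus $w\le w_\varepsilon\le w'<w$, a contradiction. ∎

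## B The Gradient of a Smooth Model

**Proof of Theorem 2.** We treat two sequences within distance $\varepsilon$. Choose $\lambda'>\lambda$ and $\zeta>0$ with $v_p+\zeta+\kappa\lambda'<\delta$. Take $\varepsilon_0$ small enough for Theorem 1 and Proposition 1.

Fix $s_0\in K$ and all coordinates of $\theta$ but one. As the remaining coordinate $u$ varies, $(s_0,\theta)$ traces a unit curve. Let $g_t(u)$ and $\tilde g_t(u)$ be the rewards at time $t$ under the two sequences. Let $\rho_t$ and $\tilde\rho_t$ be the corresponding functions from Theorem 1.

The chain rule gives $[g_t]_I\le C$ for $I\in\mathcal P_t$. Hence $|g_t'|\le C\rho_t$, and likewise $|\tilde g_t'|\le C\tilde\rho_t$. Proposition 1(b) gives

$$|g_t-\tilde g_t|\le C\min\{1,\varepsilon e^{\lambda't}\}.$$

Two dyadic intervals sharing an interior point are nested. So almost every $u$ lies in an interval of length $1/\max\{\rho_t(u),\tilde\rho_t(u)\}$ on which $g_t-\tilde g_t$ has bounded size. Apply (3) on that interval and use $\kappa<1-1/k$:

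$$|g_t'-\tilde g_t'|\le C(\rho_t+\tilde\rho_t)\min\{1,\varepsilon e^{\lambda't}\}^{1-1/k}\le C(\rho_t+\tilde\rho_t)\,\varepsilon^\kappa e^{\kappa\lambda't}.$$

Take $L^p$ norms in $u$ using Theorem 1, then in the other coordinates. Integrate over $s_0$ by Minkowski's inequality. The gradient of the $t$-th term of (2) has norm at most $Ce^{(v_p+\zeta-\delta)t}$. This is summable, so the series converges in $W^{1,p}$. The difference of the two gradients has norm at most

$$C\varepsilon^\kappa\sum_te^{(v_p+\zeta+\kappa\lambda'-\delta)t}\le C'\varepsilon^\kappa.\qquad∎$$

**Proof of Theorem 3.** We first show that, uniformly over $\|M\|_k\le B$ and with probability tending to one,

$$\operatorname{dist}(\hat M,M)\le\varepsilon_n(\log n)^C.\tag{6}$$

For noisy data we use the theorem of Stone (1982). Over a bounded $C^k$ class, with design density bounded above and below near $X$, his estimator has uniform error $O_{\mathbb P}((\log n/n)^{k/(2k+d)})$ on $X$. The triangle inequality gives (6).

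For exact data, a union bound shows that the samples in $X$ are $b$-dense in $X$ with probability tending to one, where $b=C(\log n/n)^{1/d}$. By Markov's polynomial inequality, for large $C'$ a polynomial of degree less than $k$ on a subcube of side $C'b$ is bounded by twice its maximum modulus at the samples in that subcube. Apply this to a Taylor polynomial of a coordinate of $\hat M-M$. That coordinate vanishes at the samples and has Taylor remainder $O(b^k)$. It is therefore $O(b^k)$ on $X$, which gives (6).

Now apply Theorem 2 with an exponent strictly between $\kappa$ and $\kappa_p$, and halve its $\varepsilon_0$. The slack in the exponent absorbs the logarithms. The statement at $\vartheta$ follows from the same $L^1$ bound by Markov's inequality. ∎

## C The Lower Bound

**Proof of Theorem 4.** We hide small bumps near the initial state and let an unstable coordinate reveal them at one chosen time. Magnifying small oscillations is also the mechanism of Yomdin's example for the term $\lambda/k$. The testing step is a version of Assouad's argument.

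*The reference dynamics.* Put $L=e^\lambda$. Choose a large integer $q$ with $\Lambda:=L^q\ge4$, and let $N=\max\{1,\lfloor e^{q\min(H,\lambda)}/4\rfloor\}$. Then

$$4N\le\Lambda,\qquad q\min(H,\lambda)-\log8\le\log N\le qH.\tag{7}$$

Let $\Phi$ be a smooth map of $\mathbb R/\mathbb Z$ of degree $N$ with $0\le\Phi'\le\Lambda$, chosen as follows.

- If $p=1$, take $\Phi(u)=Nu$.
- If $p>1$, take $\Phi(u)=\Lambda(u-\frac18)$ on $[\frac18,\frac18+(N-\frac12)/\Lambda]$, and let it rise by the remaining $\frac12$ on the rest of the circle.

In the second case, $N$ disjoint subintervals of $[0,\frac12]$ are mapped with slope $\Lambda$ onto $[0,\frac12]$. Thus $\Phi^j$ has $N^j$ such branches, each of slope $\Lambda^j$.

Let $\Psi:\mathbb R\to[-L-1,L+1]$ be smooth, with $0\le\Psi'\le L$ and $\Psi(y)=Ly$ for $|y|\le1$.

Write the first two state coordinates in polar form, with angle $2\pi u$ and radius $(i+1)(2L+10)+y$. Here $i\in\{0,\dots,q\}$ and $|y|\le L+2$. Let $K$ be the union of these $q+1$ annuli, times $[-1,1]^{d_s-2}$. Near $K$ and for $|a|\le2$, let $f_*$ send the extra coordinates to zero and act by

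$$
(i,u,y)\mapsto\begin{cases}(1,\ a_1,\ 0),&i=0,\\ (i+1,\ u,\ \Psi(y)),&1\le i<q,\\ (1,\ \Phi(u),\ \Psi(y)),&i=q.\end{cases}\tag{8}
$$

All functions are extended to $\mathbb R^d$ by a fixed smooth cutoff. The initial state $s_0$ has $(i,u,y)=(0,0,0)$ and zero extra coordinates. The policy is $\pi_\theta(s)=(\theta_1,0,\dots,0)$. Assumption 1 holds.

*The bumps.* Let $b=c_0\varepsilon_n^{1/k}$ with $c_0$ small. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in the open ball of radius $\frac12$, and equal to one on the ball of radius $\frac14$. For $\tau\in\{0,\frac12\}$ and integers $-1\le j\le1/b+1$, put

$$\psi_j(x)=\psi\Big(\frac{x-(s_0,\ b(j+\tau)e_1)}b\Big),\qquad \psi_\omega=\sum_j\omega_j\psi_j,\qquad\omega_j\in\{0,1\}.$$

The $j$-th *cell* is the set $|\theta_1-b(j+\tau)|<b/2$, and its *plateau* is its closed middle half. The plateaus for the two values of $\tau$ together cover $[0,1]$.

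We use one of three families $\mathcal M_n=\{M_\omega\}$, according to which term of (1) is smallest. In each family,

$$\partial_{\theta_1}J_{M_\omega}=\omega_jD\quad\text{on the $j$-th cell},\tag{9}$$

where $D$ is this derivative for $\omega\equiv1$.

*Family 1.* Keep the dynamics $f_*$, and take $r_*=0$ and $r_\omega=b^k\psi_\omega$. The innermost annulus is never revisited, so $J_{M_\omega}(\theta)=b^k\psi_\omega(s_0,\pi_\theta(s_0))$. Hence $|D|\ge c\,\varepsilon_n^{1-1/k}$ on a set of measure at least $c$.

*Families 2 and 3.* Let $T$ be the least multiple of $q$ with $L^{-T}\le b^k$. Then $L^{-T}\asymp\varepsilon_n$ and $\gamma^T\asymp\varepsilon_n^{\delta/\lambda}$. Fix $y_0=1/L<y_1<1$, and put $Y_\omega=y_0+(y_1-y_0)\psi_\omega$. Replace the first line of (8) by

$$(0,u,y)\mapsto(1,\ a_1,\ L^{-T}Y_\omega(x)).$$

The reward, also for $M_*$, is $R_1(u)R_2(y)$. Here $R_2$ is smooth, supported in $(1/L,1)$, and $R_2(y_1)=1$.

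The $y$-coordinate is below $1/L$ up to time $T$. It equals $Y_\omega(s_0,\pi_\theta(s_0))$ at time $T+1$, and is at least one afterwards. Therefore

$$J_{M_\omega}(\theta)=\gamma^{T+1}R_1\big(\Phi^{T/q}(\theta_1)\big)\,R_2\big(Y_\omega(s_0,\pi_\theta(s_0))\big).$$

This function is smooth and satisfies (9).

For Family 2, take $R_1\equiv1$. Then $|D|\ge c\gamma^T/b\ge c'\varepsilon_n^{\delta/\lambda-1/k}$ on a set of measure at least $c$.

For Family 3, take $R_1(u)=\sin2\pi u$. On the plateaus, $D=\gamma^{T+1}(R_1\circ\Phi^{T/q})'$. For one of the two values of $\tau$, the branches of $\Phi^{T/q}$ and (7) give

$$\|D\|_p\ge c\,\gamma^T\big(N^{1/p}\Lambda^{1-1/p}\big)^{T/q}\ge c'\,\varepsilon_n^{\ \delta/\lambda-1+(1-H/\lambda)_+/p+(\log8)/(q\lambda)}.$$

For $p=1$ we have $\Phi^{T/q}(u)=N^{T/q}u$. We may then choose $\tau$ so that this lower bound holds for $|D|$ itself on a set of measure at least $\frac13$.

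Take $q$ so large that $(\log8)/(q\lambda)<\kappa-\kappa_p$. For the selected family, $\|D\|_p/\varepsilon_n^\kappa\to\infty$. If $p=1$, then $|D|/\varepsilon_n^\kappa\to\infty$ uniformly on sets of measure bounded below.

*Membership in the class.* Derivatives of $\psi_\omega$ up to order $k$ are $O(b^{-k})$. So all systems have bounded $C^k$ norm and lie within $O(\varepsilon_n)$ of $M_*$.

The perturbations act only at the first step. After that, derivatives grow by at most $L$ per step in $y$, with equality at $y=0$, and by at most $L^q$ per $q$ steps in $u$. The expansion rate is therefore $\lambda$.

From any annulus with $i\ge1$, the angle after $t$ steps is a monotone function of the initial angle, of degree at most $N^{t/q+1}$. The $y$-coordinate is a bounded monotone function of its initial value. Thus $O_\eta(t^2N^{t/q})$ orbits approximate all orbits within $\eta$ for $t$ steps. By (7), the entropy is at most $H$.

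*Testing.* Changing one $\omega_j$ changes the system by $O(b^k)$ on a set of $\beta$-measure $O(b^d)$. For exact data, the two data laws have total variation distance $O(nb^d)$. For noisy data, their Kullback–Leibler divergence is $O(nb^{d+2k})$. For small $c_0$, the total variation distance is at most $\frac12$ in both cases.

Draw $\omega$ uniformly. By (9) and the two-point testing bound, for almost every $\theta$ the event

$$\mathcal E_\theta=\big\{|\hat g(\theta)-\nabla J_{M_\omega}(\theta)|\ge|D(\theta)|/2\big\}$$

has probability at least $\frac14$. Integrating over $\theta$ proves the claim at $\vartheta$.

For $p<\infty$, the random variable $\int|D|^p1_{\mathcal E_\theta}\,\mathrm d\theta/\|D\|_p^p$ lies in $[0,1]$ and has mean at least $\frac14$. It is thus at least $\frac18$ with probability at least $\frac18$. On that event the $L^p$ error is at least $\|D\|_p/16$. For $p=\infty$, replace the weight $|D|^p$ by the indicator of $\{|D|\ge\|D\|_\infty/2\}$. Finally, the maximum over $\omega$ is at least the average. ∎

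## D The Nonparametric Bellman Equation

**Proof of Theorem 5.** We compare the NOPG model with a random perturbation of the true system whose noise does not depend on $\theta$.

Choose $\kappa'\in(\kappa,\kappa_p)$ and $\lambda'>\lambda$ with $\kappa'\lambda'<\delta$. Take $2\varepsilon_0$ small enough for Proposition 1 and for Theorem 2 with exponent $\kappa'$, both with norm bound $B+1$. Let $M\in\mathcal U(\varepsilon_0,B)$.

The notation $\tilde O$ hides constants and powers of $\log n$, uniformly in $M,t,s,\theta$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. Note that $nh^d=h^{-2}$.

*Step 1: the comparison model.* Let $\mathcal N^\circ$ be the density proportional to $\mathcal N(u)\chi(u/\log n)$. Here $\chi$ is a smooth cutoff, supported in the unit ball and equal to one on the ball of radius $\frac12$. Draw independent $\xi_t\sim\mathcal N^\circ$ and $\xi_t'\sim\phi$, and set

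$$f_t(x)=f(x+h\xi_t)+h\xi_t',\qquad r_t(x)=r(x+h\xi_t).$$

Denote the mean reward, transition density and expected return of this model by $r^\circ$, $p^\circ$ and $J^\circ$. Every realization is a sequence within $O(h\log n)$ of $M$, with norms at most $B+1$. Theorem 2 and Minkowski's inequality give

$$\|\nabla J^\circ-\nabla J_M\|_p=\tilde O(h^{\kappa'}).\tag{10}$$

*Step 2: one-step estimates.* Both models keep the state in $K'=K\cup\{|s|\le B+1\}$. Let $X'$ be a cube containing all corresponding state-action pairs. Let $B_1$ bound the Lipschitz constant of $f$, and put $Y=1+B_1\log n$. For $x\in X'$, write $u_i=(x_i-x)/h$ and

$$\mathcal A[g]=\frac1{nh^d\beta(x)}\sum_i\mathcal N(u_i)g(u_i).$$

We apply this to the functions

$$1,\qquad g_r(u)=\frac{r(x+hu)-r(x)}h,\qquad g_y(u)=\phi\Big(y-\frac{f(x+hu)-f(x)}h\Big)\quad(|y|\le Y),$$

and to their products with a coordinate of $u$. All are $O(1+|u|^2)$.

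Since $\log\beta$ is Lipschitz, $|\beta(x+hu)/\beta(x)-1|\le Ch|u|e^{Ch|u|}$. Hence $\mathbb E\mathcal A[g]=\int\mathcal Ng+O(h)$. Each summand of $\mathcal A[g]$ is $O(h^2)$, and the variance of the sum is $O(h^2)$. By Bernstein's inequality, a deviation larger than $h\log n$ has negligible probability.

All these quantities are Lipschitz in $(x,y)$, with constants polynomial in $n$. A union bound over a grid of polynomial size shows that, outside an event of negligible probability,

$$\mathcal A[g]=\int\mathcal Ng+\tilde O(h)\quad\text{for all these }x,y,g.\tag{11}$$

We assume (11) from now on.

Differentiating the weights gives $h\nabla W_i=W_i(u_i-\sum_jW_ju_j)$. For $g=g_r$ or $g=g_y$, it follows that

$$\sum_iW_i\,g(u_i)=\int\mathcal N^\circ g+\tilde O(h),\qquad \sum_ih\nabla W_i\,g(u_i)=-\int g\,\nabla\mathcal N^\circ+\tilde O(h).$$

Here we used $\int u\,\mathcal N=0$ and $-\nabla\mathcal N=u\mathcal N$, and the effect of the cutoff is negligible.

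For $g=g_r$, the left sides are $(\hat r(x)-r(x))/h$ and $\nabla\hat r(x)$. For $g=g_y$, they are $h^{d_s}\hat p(s'|x)$ and $h^{d_s+1}\nabla_x\hat p(s'|x)$, evaluated at $s'=f(x)+hy$. The integrals on the right are the same quantities for the comparison model.

Let $\mathcal B_x$ be the closed ball of radius $hY$ around $f(x)$. Outside it, $p^\circ$ and $\nabla_xp^\circ$ vanish, and only samples with $|u_i|>\log n$ contribute to $\hat p$. By (11) with $g=1$, the sum of $W_i(1+|u_i|)$ over those samples is negligible. So $\hat p+|\nabla_x\hat p|$ has negligible integral outside $\mathcal B_x$. Altogether, on $X'$,

$$|\hat r-r^\circ|+h|\nabla\hat r-\nabla r^\circ|=\tilde O(h^2),\qquad\int\big(|\hat p-p^\circ|+h|\nabla_x\hat p-\nabla_xp^\circ|\big)\mathrm ds'=\tilde O(h).\tag{12}$$

Also $\int|\nabla_xp^\circ|\,\mathrm ds'\le C/h$, and by (12) the same holds for $\hat p$.

*Step 3: propagation.* Let $\hat V_t(s,\theta)$ and $V_t^\circ(s,\theta)$ be the expected rewards at time $t$ in the two models, started from $s$. On $K'$, both are bounded by $B$. By induction, their $\theta$-gradients are at most $C(t+1)/h$. In particular, $\hat V=\sum_t\gamma^t\hat V_t$ may be differentiated termwise.

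Put $m_t=\min\{1,he^{\lambda't}\}$, which is nondecreasing and at least $h$. For $s\in K$, $x=(s,\pi_\theta(s))$ and large $n$, the ball $\mathcal B_x$ lies in $K$. Proposition 1(a) and the bounds just stated give

$$\operatorname*{osc}_{\mathcal B_x}V_t^\circ(\cdot,\theta)=\tilde O(m_t),\qquad\sup_Z|\nabla_\theta V_t^\circ|\le C(t+1)m_t/h.\tag{13}$$

Let $E_t=\hat V_t-V_t^\circ$, $a_t=\sup_Z|E_t|$ and $b_t=\sup_Z|\nabla_\theta E_t|$. Then

$$E_{t+1}=\int E_t\,\hat p+\int V_t^\circ(\hat p-p^\circ),$$

$$\nabla_\theta E_{t+1}=\int\nabla_\theta E_t\,\hat p+\int E_t\nabla_\theta\hat p+\int\nabla_\theta V_t^\circ(\hat p-p^\circ)+\int V_t^\circ\nabla_\theta(\hat p-p^\circ).$$

The kernels $\hat p-p^\circ$ and $\nabla_\theta(\hat p-p^\circ)$ have integral zero. We may therefore subtract $V_t^\circ(f(x),\theta)$ from $V_t^\circ$ in the last integral of each line. The contributions from outside $\mathcal B_x$ are negligible in the first line, and are $t+1$ times a negligible quantity in the second. Now (12) and (13) yield

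$$a_{t+1}\le a_t+\tilde O(hm_t),\qquad b_{t+1}\le b_t+Ca_t/h+\tilde O((t+1)m_t),$$

with $a_0=\tilde O(h^2)$ and $b_0=\tilde O(h)$. Thus $a_t=\tilde O((t+1)hm_t)$ and $b_t=\tilde O((t+1)^2m_t)$.

Since $m_t\le h^{\kappa'}e^{\kappa'\lambda't}$ and $\kappa'\lambda'<\delta$,

$$\|\nabla\hat J_{\rm NOPG}-\nabla J^\circ\|_\infty\le\sum_t\gamma^tb_t=\tilde O(h^{\kappa'}).$$

Together with (10), the error is $\tilde O(h^{\kappa'})$. For large $n$ this is at most $h^\kappa=n^{-\kappa/(d+2)}$. ∎
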